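# How much the statistical model can accelerate a one-dimensional P-algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a fixed threshold, the P-algorithms based on the Wiener process and on smooth Gaussian processes both have error $O(n^{-\alpha})$ when the objective function grows like $|x-x^*|^\alpha$ near its minimizer. We ask how far this order can be improved by changing only the model, for the algorithm that conditions on the two neighboring observations. For any $L_n\to\infty$ we construct a stationary Gaussian model with continuous paths and the following property. Started from a suitable, sufficiently fine uniform grid, the algorithm converges for every continuous function, and its error is eventually at most $\exp(-n/L_n)$ if the minimum is of power type with asymmetry below a prescribed bound. When that bound is large, no deterministic algorithm guarantees more than an exponential rate. Among continuous models with convex correlation function, the best order for Hölder continuous functions with a minimum of power type is $n^{-\alpha}/\log n$.

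**Keywords:** optimization, statistical models, convergence, lower bounds.

## 1. Introduction

A P-algorithm treats the objective function as a path of a stochastic process and makes its next observation where an improvement by $\epsilon$ is most probable (Kushner, 1964; Törn and Žilinskas, 1989). Its user must therefore select a threshold $\epsilon$ and a model. Calvin and Žilinskas (2000a) compared the Wiener model with the smooth model of Calvin and Žilinskas (1999). For fixed $\epsilon$ they obtained the error bound $O(n^{-\alpha})$ in both cases, where $\alpha$ describes the growth of the function at its minimizer. They concluded that the model affects only the constant.

Later work obtained faster convergence by letting the threshold decrease. This gives the rate $O(n^{-3+\delta})$ for smooth functions (Calvin and Žilinskas, 2000b), and adaptive versions are faster than every power of $n$ (Calvin, 2011; Calvin, Chen, and Žilinskas, 2012). One may also add a local search (Žilinskas, 1981). Partition methods that use no statistical model reach $\exp(-cn/\log n)$ for minima of power type without knowing $\alpha$ (Bartlett, Gabillon, and Valko, 2019). Concerning the model itself, Yarotsky (2013) showed that an analytic correlation function can destroy the convergence of the related expected improvement algorithm. We know of no earlier example in which a change of model improves the order of a P-algorithm with fixed threshold.

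In the present paper we show that the model alone can produce any subexponential rate, under the conditions on the initial grid and the minimum stated in Theorem 3.1. The model is stationary and Gaussian, has continuous paths, and depends on neither $\epsilon$ nor $\alpha$. Its correlation function oscillates on all scales. We also show that continuous models with convex correlation function can gain a factor $\log n$ and no more. The main borrowed tools are the Riesz product method of prescribing Fourier coefficients on a lacunary set (Zygmund, 1959) and the usual adversary argument of complexity theory.

## 2. P-algorithm

Let $f$ be continuous on $[0,1]$ with minimal value $M$. The trial points $x_0,\dots,x_n$, which include $0$ and $1$, divide the interval into $n$ *cells*. Put $M_n=\min_{i\le n}f(x_i)$ and $\Delta_n=M_n-M$.

By a *model* we mean a stationary Gaussian process $\xi$ with zero mean, unit variance and continuous paths. Its correlation function is $r$, and $\gamma=1-r$. Fix $\epsilon>0$. For a cell $[x_L,x_L+h]$ with endpoint values $y_L,y_R$, consider
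$$P\{\xi(x_L+t)<M_n-\epsilon\mid \xi(x_L)=y_L,\ \xi(x_L+h)=y_R\}.\tag{2.1}$$
The next trial point maximizes (2.1) over all cells and all $t\in[0,h]$, with ties broken by any deterministic rule. This is procedure (2.2) of Calvin and Žilinskas (2000a). All our results on P-algorithms concern this procedure, and not the version conditioned on all observations.

Write
$$V=\gamma(h),\quad \Sigma=\gamma(t)+\gamma(h-t),\quad D=|\gamma(t)-\gamma(h-t)|,\quad \theta=\frac{\Sigma-V}{2-V},$$
and $\bar y=(y_L+y_R)/2$. By Gaussian conditioning, maximizing (2.1) is equivalent to minimizing $z=e/\sigma$, where
$$e=(1-\theta)\bar y+\frac{\gamma(t)-\gamma(h-t)}{2V}(y_R-y_L)-M_n+\epsilon,\tag{2.2}$$
$$\sigma^2=\Sigma-\frac V2-\frac{(\Sigma-V)^2}{2(2-V)}-\frac{D^2}{2V}.\tag{2.3}$$

For $\alpha>0$ and $K\ge1$, let $\mathcal F(\alpha,K)$ consist of the continuous functions with a unique global minimizer $x^*$ such that, for some $\lambda>0$ and all $x$ near $x^*$,
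$$\lambda|x-x^*|^\alpha\le f(x)-M\le\lambda K^\alpha|x-x^*|^\alpha.\tag{2.4}$$
Thus $K$ bounds the asymmetry of the minimum.

EXAMPLE 2.1 *Suppose that the minimizer is unique and $f(x)-M\sim\Lambda|x-x^*|^\alpha$ with $\Lambda>0$. Then $f\in\mathcal F(\alpha,2)$. This covers $|x-x^*|$ and all twice differentiable functions with an interior minimizer and $f''(x^*)>0$.*

We use three facts about centered Gaussian processes; see Ledoux and Talagrand (1991).

- A stationary field with $\gamma(t)=O(|\log|t||^{-2})$ as $t\to0$ has a continuous version.
- A continuous field on a compact set has an integrable supremum norm.
- If $E(\zeta_i-\zeta_l)^2\ge\delta^2$ for $1\le i<l\le q$, then $E\max_i\zeta_i\ge c\delta\sqrt{\log q}$ with an absolute $c>0$ (Sudakov's inequality).

## 3. Asymptotic error bound for an oscillating model

Our main result is the following.

THEOREM 3.1 *Let $K\ge1$ and $0<L_n\to\infty$. There are a model and an integer $b$ with the following property. For every $\epsilon>0$ and every continuous $f$ there is $i_0$ such that the P-algorithm, started from the uniform grid with step $b^{-i}$ for any $i\ge i_0$, generates a dense sequence of trial points. If moreover $f\in\mathcal F(\alpha,K)$ for some $\alpha>0$, then*
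$$\Delta_n\le\exp(-n/L_n)\quad\text{for all sufficiently large }n.\tag{3.1}$$
*One may take $i_0=0$ if $\max|f|/\epsilon$ is below a positive constant depending on the model.*

The idea is to use the length of a cell as a memory. Lengths will be of two kinds, odd and even. An odd cell is divided into a long odd cell next to its lower endpoint and a short even cell. An even cell is divided into two odd cells, but only after a very long wait. By (2.4), the minimizer eventually stays in odd cells, so the algorithm spends almost all its time on a few local searches, one of which converges to $x^*$.

Fix an odd integer $b>2K+2$ and let
$$\mathcal M=\{b+2,b+4,\dots,b^2\}\cup\{2b\}.$$
A length is *admissible of order $j$* if it equals $mb^{-j}$ with $m\in\mathcal M$ and $j\in\mathbb Z$. This representation is unique, and the length is *odd* or *even* according to $m$. In units of $b^{-j}$, its *standard division* is
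$$m=(m-2)+2\quad(m\text{ odd}),\qquad 2b=(2b-1)+1.$$
The parts are admissible, with orders between $j$ and $j+2$. The two points of $[0,h]$ that produce this division of $h$ are its *standard points*.

Put $U(2b)=3b^2$ and $U(b^2)=4b^2$. For the other $m\in\mathcal M$, put $U(m)=4b^2+m$ if the remainder of $m$ modulo $2b-2$ exceeds $b$, and $U(m)=5b^2+m$ otherwise. Extend $U$ by $U(bx)=U(x)$, and set $U=0$ at inadmissible lengths.

LEMMA 3.1 *For admissible $h$, the integer $U(t)+U(h-t)$ is maximal on $[0,h]$ only at the standard points.*

Proof. We may take $j=0$. The standard division gives at least $7b^2$, while a division with an inadmissible part gives at most $6b^2$. Suppose both parts are admissible. Multiplying by a high power of $b$ and reducing modulo 4 shows that an odd length has one part of each kind, and an even length has two odd parts. Odd lengths exceeding $b$ are integers. Also $U(1)=U(b)=4b^2$. For odd integers $1<q<b$, the remainder of $qb$ is $q+b-1$, so $U(q)=4b^2+qb<5b^2$.

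If $h=m$ is odd, the even part is $2b^i$, and only $i=0,1$ are possible. We must therefore check $U(q)<U(q+2b-2)$ for $q=m-2b>0$. For $q>b$ this holds because the remainders agree. For $q\le b$ the two sides are separated by $5b^2$.

If $h=2b$, the parts are $q$ and $2b-q$ for an odd integer $q\le b$. The sum exceeds $9b^2$ for $q=1$, equals $8b^2$ for $q=b$, and otherwise equals $8b^2+qb+2b-q<9b^2$. ■

The next lemma transfers this preference to a correlation function. It is essential that $g$ does not depend on $w$.

LEMMA 3.2 *There is $g=g(b)>0$ such that, for every integer $w\ge8$, there is a 4-periodic correlation function $1-H$, linear between consecutive multiples of $b^{-w}$, with these properties.*

*(a) We have $0\le H\le4/3$, and $H=4/3$ at integers not divisible by 4. At distance at least $b^{-w}$ from the integers, $H\le4/3-g$.*

*(b) Let $h$ be admissible of order between $3$ and $w-2$, and let $t^*$ be a standard point nearest to $t\in[0,h]$. Then*
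$$H(t)+H(h-t)\le H(t^*)+H(h-t^*)-g\min\{1,b^w|t-t^*|\}.$$
*If $h$ is odd, the value of $H$ at its odd standard part exceeds the value at its even part by at least $g$.*

Proof. Let $\kappa=10^{-4}b^{-4}$, $u=6b^2\kappa$ and $g=\kappa/4$. The polynomial $\Pi(s)=1-2\kappa\sum_{m\in\mathcal M}U(m)\cos ms$ is nonnegative. Let $c_q$ be the Fourier coefficients of
$$\frac13\sum_{\rho=0}^2\ \prod_{0\le i\le w-3,\ i\equiv\rho\ (\mathrm{mod}\ 3)}\Pi(b^is).$$
Since $b^3>2b^2$, the frequencies obtained by expanding any one product are distinct. Hence $c_0=1$, $|c_q|\le u$ for $q\ne0$, and $c_q=0$ for $|q|\ge2b^{w-1}$. Moreover, $|c_q+\kappa U(q)/3|\le u^2$ if $q=mb^i$ with $m\in\mathcal M$ and $0\le i\le w-3$, while $|c_q|\le u^2$ for all other $q>0$.

Let $R$ be the piecewise linear function with $R(qb^{-w})=c_q$. It vanishes outside $[-1/2,1/2]$. Its Fourier transform is nonnegative, being the product of a nonnegative trigonometric polynomial and the transform of a triangle. Define
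$$1-H(x)=\sum_{q\in\mathbb Z}\chi(q)R(x-q),$$
where $\chi(q)=1$ if $4\mid q$ and $\chi(q)=-1/3$ otherwise. The sequence $\chi$ is the mean of the three nontrivial characters modulo 4. So $1-H$ has nonnegative Fourier coefficients and is a correlation function. Property (a) is immediate.

In (b) we have $h\le1/2$. At multiples of $b^{-w}$ in $[0,h]$ we have $H\le1+\kappa U/3+u^2$. At the standard parts we also have $H\ge1+\kappa U/3-u^2$. Since $\kappa/3-4u^2\ge g$, Lemma 3.1 and linear interpolation give the first assertion. The second holds because $U$ is larger at odd lengths than at even ones. ■

We now define the model. Choose, in this order, a large integer $w$, a large integer $J\ge6w$, a small $\beta>0$, and a large integer $N$. The requirements on them appear below. Let $j_0=0$ and let $j_k$ be integers with $j_k-j_{k-1}\ge2^k$, growing so fast that
$$L_n\ge kb^{j_{k-2}}\quad\text{whenever }k\ge2\text{ and }n\ge j_{k-1}/3.\tag{3.2}$$
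An order $j$, or a cell of that order, lies in *zone $k$* if $j_{k-1}<j\le j_k$.

Let $\omega$ be the probability distribution on $\mathbb Z$ proportional to $(J+|i|)^{-4}$, and require $\beta\le\omega(0)$. For $k,l\ge0$ put
$$T_k=2^{-1-k/N},\qquad a_k=T_k-T_{k+1},\qquad p_l=\sum_{k\ge0}a_k\,\omega(l-j_k).$$
With $\varphi(x)=\max\{0,1-2b\operatorname{dist}(x,4\mathbb Z)\}$, put
$$\Phi_k(x)=\prod_{i=k}^{k+N}\varphi(b^{j_i}x),\qquad\Psi_k(x)=\prod_{i=k}^{k+N}\varphi(b^{j_i}x-2).$$
The model is given by
$$\gamma(x)=\sum_{l\ge0}p_lH(b^lx)+\beta\sum_{k\ge0}a_k\Big(1-\Phi_k(x)+\tfrac12\Psi_k(x)\Big).\tag{3.3}$$

To see that this is a model, note that $\varphi$ has nonnegative Fourier coefficients, and a shift by 2 changes at most their signs. Thus $\prod\varphi(s_i)-\frac12\prod\varphi(s_i-2)$ is a Lipschitz correlation function on $(\mathbb R/4\mathbb Z)^{N+1}$. Take independent continuous Gaussian fields $\zeta'_k$ with this correlation and $\zeta_l$ with correlation $1-H$. Since $\sum\sqrt{a_k}$ and $\sum\sqrt{\omega(i)}$ converge, so does $\sum\sqrt{p_l}$. Consequently
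$$\sum_l\sqrt{p_l}\,\zeta_l(b^lx)+\sum_k\sqrt{\beta a_k}\,\zeta'_k(b^{j_k}x,\dots,b^{j_{k+N}}x)$$
converges uniformly almost surely. Its variance is at most 1, and adding an independent Gaussian constant gives the required process.

In the rest of this section the constants in $O(\cdot)$ depend only on $b$, unless stated otherwise. The definitions give
$$p_l/p_{l'}\le\exp(4|l-l'|/J)\le2^{|l-l'|/w},\qquad\beta a_k\le p_{j_k},\qquad p_l\ge a_0\omega(l).\tag{3.4}$$
For large $j$ in zone $k$,
$$p_j=O(T_k/N),\qquad\sum_{l\ge j}p_l=T_k\big(1+O(1/N)\big).\tag{3.5}$$
Indeed, $a_{k-1}+a_k=O(T_k/N)$, all other $j_i$ are at distance at least $2^{k-1}$ from $j$, and the corresponding tail of $\omega$ is $o(T_k)$. Put
$$v_j=\frac43\sum_{l\ge j}p_l+2\beta T_k,\qquad s_j=\frac{\beta T_k}2.$$
Both are nonincreasing in $j$. Stars on $\Sigma$, $D$, $\theta$ and $\sigma$ denote their values at a standard point.

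LEMMA 3.3 *Let $h$ be admissible of sufficiently large order $j$.*

*(a) If $x$ is $h$ or one of its standard parts, then $\gamma(x)=v_j+O(wp_j)$ for odd $x$, and $\gamma(x)=v_j+s_j+O(wp_j)$ for even $x$.*

*(b) At every nonstandard $t\in[0,h]$ we have $E:=\Sigma^*-\Sigma>0$ and $D^*-D\le CE$, where $C=C(b)$. If $h$ is even, then $|D^*-D|\le CE$.*

Proof. Let $j$ lie in zone $k$. Divide the terms of (3.3) into five groups:

1. $p_lH(b^lx)$ with $l\ge j$;
2. $p_lH(b^lx)$ with $j-w+2\le l\le j-3$;
3. $\beta a_i(1-\Phi_i)$ with $i\ge k-N$;
4. $\beta a_i\Psi_i/2$ with $i\ge k$, whose sum is denoted by $X$;
5. all other terms, whose sum is denoted by $Y$.

For the lengths $x$ in (a), $b^jx$ is an integer not divisible by 4. Every term in groups 1 and 3 therefore takes its maximal value, and these values add up to $v_j$. Also $X(x)=0$ for odd $x$ and $X(x)=s_j$ for even $x$.

*The remainder.* Let $x$ be zero or a standard part, let $x'\in[0,h]$, and suppose $|x-x'|\le b^{-\nu}$ for an integer $\nu\ge j-2$. We claim that
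$$Y(x)-Y(x')=O(p_\nu).\tag{3.6}$$
The Lipschitz constant of $H$ is at most $2b^w$. By (3.4), for $l\le\nu+1$,
$$p_l|H(b^lx)-H(b^lx')|\le4p_\nu\min\{1,(2/b)^{\nu-w-l}\}.\tag{3.7}$$
The indices $l$ occurring in $Y$ are $j-1$, $j-2$ and those with $l\le j-w+1\le\nu-w+3$. Together they contribute $O(p_\nu)$.

For $i<k-N$, put $l=j_{i+N}\le\nu+1$. Then $\Phi_i$ has Lipschitz constant $O(b^l)$ and weight $\beta a_i=2\beta a_{i+N}\le2p_l$. These terms contribute $O(\sum_{l\le\nu+1}p_lb^{l-\nu})=O(p_\nu)$.

For $i<k$, the first factor of $\Psi_i$ vanishes on $[0,h]$ unless $j_i=j-1$. In that case it vanishes within distance $b^{-j}/2$ of $x$, because $b^jx$ is $0$, $2$ or odd. So it contributes only if $\nu\le j$, and then its weight is at most $p_{j-1}=O(p_\nu)$. This proves (3.6).

Taking $x=0$ and $\nu=j-2$ gives $Y=O(p_j)$ on $[0,h]$. Group 2 is $O(wp_j)$, so (a) follows.

*The cost of leaving a standard point.* Let $t^*$ be a standard point nearest to $t$. Define $\nu\ge j-2$ by $b^{-\nu-1}<|t-t^*|\le b^{-\nu}$. The *loss* of a function $F$ is
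$$F(t^*)+F(h-t^*)-F(t)-F(h-t).$$
Every term in groups 1–3 has nonnegative loss; for group 2 this is Lemma 3.2(b). All but at most five of the indices $\nu+1-w\le l\le\nu-1$ belong to groups 1 and 2. For these, $b^{-w}<b^l|t-t^*|\le1/b$, so by Lemma 3.2 each loses at least $gp_l\ge gp_\nu/2$. The total loss $E_1$ of groups 1–3 thus satisfies
$$E_1\ge(w-6)gp_\nu/2.$$

Choose $w$ so large that, by (3.6), the absolute changes of $Y$ at the two arguments total at most $E_1/4$. Then $\gamma_0=\gamma-X$ has loss at least $3E_1/4$. Terms in groups 1 and 3 can only decrease at either argument, and (3.7) applies to group 2. Hence
$$|\gamma_0(t)-\gamma_0(t^*)|+|\gamma_0(h-t)-\gamma_0(h-t^*)|\le\tfrac54E_1+8wp_\nu=O(E_1).\tag{3.8}$$

*Even $h$.* For $i\ge k$ we have $\Psi_i(t)=\Phi_i(h-t)$ and $\Psi_i(h-t)=\Phi_i(t)$. So $X(t)+X(h-t)$ is at most half the loss of group 3, and hence at most $E_1/2$. Therefore $E\ge E_1/4$, and $|D-D^*|=O(E_1)$ by (3.8).

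*Odd $h$.* For $i\ge k$ the integer $b^{j_i}h$ is odd, so $\varphi(b^{j_i}t-2)$ and $\varphi(b^{j_i}(h-t)-2)$ cannot both be positive. It follows that an index contributing to $X(t)$ and an index contributing to $X(h-t)$ differ by more than $N$. In particular, the loss $E_2=s_j-X(t)-X(h-t)$ of $X$ is nonnegative.

If both sums are positive, let $i$ be the first contributing index of the sum that starts later. The $N$ preceding indices are at least $k$ and contribute to neither sum. Their weights $a_{i-N},\dots,a_{i-1}$ add up to $T_i$. So $\min\{X(t),X(h-t)\}\le\beta T_i/2\le E_2$, and in every case
$$|X(t)-X(h-t)|\ge s_j-3E_2.$$

Let $d_0$ be the value of $\gamma_0$ at the odd standard part minus its value at the even part. By Lemma 3.2(b), $d_0\ge(w-4)gp_j/2-O(p_j)\ge0$ for large $w$. By (3.5), $d_0=O(wp_j)\le s_j/2$ for large $N$. Thus $D^*=s_j-d_0$, and (3.8) gives
$$D\ge s_j-3E_2-d_0-O(E_1)=D^*-O(E_1+E_2).$$
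Since $E\ge3E_1/4+E_2$, the proof is complete. ■

LEMMA 3.4 *There is $c>0$ with the following property. Suppose that a cell has admissible length of sufficiently large order, lies in zone $k$, and satisfies $|y_R-y_L|\le c\epsilon$ and $T_k\max|f|\le c\epsilon$. Then $z$ is minimized only at standard points. In an odd cell, the odd part adjoins an endpoint with value $\min\{y_L,y_R\}$. The value $e^*$ of $e$ at a minimizing point satisfies*
$$\epsilon/2\le\epsilon-\theta^*M_n\le e^*\le\epsilon-\theta^*M_n+(\bar y-M_n).\tag{3.9}$$

Proof. Take $N$ large. By Lemma 3.3(a) and (3.5), $T_k\le V\le2T_k$, while $\theta^*$ and $\sigma^{*2}$ are positive and of order $T_k$. Also $D^*/V\le\beta/2$, and $D^*/V\ge\beta/8$ in an odd cell.

Replace the second term of (2.2) by $-D|y_R-y_L|/(2V)$ and call the result $\tilde e$. Then $e\ge\tilde e$, with equality when the part with smaller $\gamma$ adjoins the lower endpoint. Let $e^*$ be the value of $\tilde e$ at the standard points, and put $z^*=e^*/\sigma^*$. Since $|y_R-y_L|\le2(\bar y-M_n)$, (3.9) holds for small $c$.

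The function $\tilde e$ is affine in $(\Sigma,D)$, and (2.3) is concave in these variables. We use its tangent plane at $(\Sigma^*,D^*)$ and the inequality $\sigma\le(\sigma^2+\sigma^{*2})/(2\sigma^*)$ to obtain
$$\tilde e-z^*\sigma\ge\frac{e^*}{2\sigma^{*2}}\big(A_1E+A_2(D-D^*)\big),$$
where
$$A_1=1-\theta^*+\frac{2\sigma^{*2}\bar y}{e^*(2-V)},\qquad A_2=\frac{D^*}V-\frac{\sigma^{*2}|y_R-y_L|}{e^*V}.$$
If $c$ is small compared with $\beta$, then $A_1\ge1/2$ and $|A_2|\le\beta$, and $A_2\ge0$ in an odd cell. By Lemma 3.3(b), the bracket is at least $(1/2-C\beta)E$ at every nonstandard point. This is positive for small $\beta$, so $z>z^*$ there. Finally, in an odd cell the odd part has the smaller value of $\gamma$. ■

Proof of Theorem 3.1. The length $b^{-i}$ is admissible of order $i+2$. For large $i$, uniform continuity and induction show that Lemma 3.4 applies to every cell that arises.

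A cell of order $j$ has its endpoints and standard points in $b^{-j}\mathbb Z$. So at most $b^j$ cells of order at most $j$ are ever divided. The order of the divided cell therefore tends to infinity, and by (3.9) so does its value of $z$. A cell that was never divided would have bounded $z^*$, which is impossible. Hence every cell is eventually divided, and the trial points are dense.

Now let $f\in\mathcal F(\alpha,K)$, and follow a nested sequence of cells containing $x^*$, which we call *central*. Suppose a short central cell is odd, with length $h$ and endpoints $a,a'$, and that its odd part adjoins $a$. Then $f(a)\le f(a')$, so (2.4) gives $|a-x^*|\le K|a'-x^*|$. Thus
$$|a'-x^*|\ge h/(K+1)>2h/b,$$
and $x^*$ is not in the even part. Since even cells have only odd parts, the central cell is odd from some step on.

Let its order be $j$ and its zone $k$. We show that at all late steps it is preferred to two kinds of cells.

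*Even cells in zones $k-1$ and higher.* By (2.3) and Lemma 3.3(a), an odd cell of order $j$ has
$$\sigma^{*2}=F(v_j,s_j)+O(wp_j),\qquad F(v,s)=\frac32v+s-\frac{s^2}{2v}-\frac{(v+s)^2}{2(2-v)}.\tag{3.10}$$
An even cell of order $j$ has $\sigma^{*2}\le\frac32v_j-\frac12s_j+O(wp_j)$. Take $\beta$ small and then $N$ large, and use (3.5). The central cell has $\sigma^{*2}\ge(2+3\beta+\beta/4)T_k$. The even cells in question have
$$\sigma^{*2}\le(2+3\beta)T_{k-1}\le(2+3\beta+\beta/8)T_k.$$
By (3.9), $e^*\to\epsilon$ for the central cell, while $e^*\ge\epsilon-o(1)$ for these even cells. The central cell therefore has the smaller $z^*$.

*Odd cells of order $j'\ge2j$.* Use primes for such a cell, and put $Q=v_j-v_{j'}+s_j-s_{j'}$. For $j\ge J$, (3.4) gives
$$Q\ge\sum_{l=j}^{j'-1}p_l\ge\exp(-4)J\max\{p_j,p_{j'}\}.$$
Both partial derivatives of $F$ are at least $1/2$ when $v$ is small and $0\le s\le v/4$. If $J/w$ is large, (3.10) and Lemma 3.3(a) therefore give $\sigma^{*2}-\sigma'^2\ge Q/4$ and $\theta^*-\theta'=O(Q)$.

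In the central cell, $\bar y-M_n$ is exponentially small in $j$, so it is $o(Q)$ by the last inequality in (3.4). With (3.9) we obtain
$$e^*/e'\le1+C_1Q,\qquad\sigma^*/\sigma'\ge1+c_1Q/v_j,$$
where the positive constants may depend on $f$ and $\epsilon$. Since $v_j\to0$, the central cell again has the smaller $z^*$.

*Counting the steps.* Suppose these statements hold from step $n_0$ on, and let $j,k$ refer to the central cell at step $n$. Between these steps, the only cells divided are odd cells of order less than $2j$ and at most $b^{j_{k-2}}$ even cells.

Each odd cell has exactly one odd part, so the odd cells form at most $n_0+2b^{j_{k-2}}$ chains. Lengths decrease along a chain, so each chain has been divided at most $2b^2j$ times. Therefore $n\le C_2b^{j_{k-2}}j$, with $C_2$ independent of $n$.

The order rises by at most 2 per step, so $j_{k-1}<j\le3n$ for large $n$. Now (3.2) gives $j\ge kn/(C_2L_n)$. Since $k\to\infty$, for large $n$ we have
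$$\Delta_n\le\lambda K^\alpha b^{\alpha(2-j)}\le b^{-\alpha j/2}\le\exp(-n/L_n).$$

For the last assertion of the theorem, replace $\xi(x)$ by $\xi(b^{-i_1}x)$ with a fixed large $i_1$. This amounts to working on $[0,b^{-i_1}]$, where the whole argument applies. If $\max|f|\le c\epsilon/2$, Lemma 3.4 then holds from the first cell on. ■

## 4. Asymptotic lower bounds

The first result shows that, for large $K$, the condition $L_n\to\infty$ cannot be replaced by $L_n\to0$, whatever algorithm is used.

THEOREM 4.1 *For every $\alpha>0$ there is $K_\alpha$ such that, for every deterministic algorithm, some Hölder continuous $f\in\mathcal F(\alpha,K_\alpha)$ has $\Delta_n\ge6^{-\alpha n}$ for infinitely many $n$. One $f$ can serve for any countable family of algorithms, such as all the initial grids in Theorem 3.1.*

Call a model *convex* if $r$ is convex on $[0,\infty)$ and tends to zero. An example is $r(t)=\exp(-|t|)$, the stationary counterpart of the Wiener model.

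THEOREM 4.2 *Let $\epsilon>0$ and $\alpha>0$, and fix any initial partition.*

*(a) For every convex model there is a Hölder continuous $f\in\mathcal F(\alpha,K_\alpha)$ such that*
$$\limsup_{n\to\infty}n^\alpha(\log n)\Delta_n\ge c_\alpha\epsilon,$$
*where $c_\alpha>0$ depends only on $\alpha$.*

*(b) There is a convex model with $\gamma(t)=(\log t)^{-2}$ for small $t>0$. For this model, $\Delta_n=O(n^{-\alpha}/\log n)$ for every $K$ and every Hölder continuous $f\in\mathcal F(\alpha,K)$.*

Both lower bounds use the same construction. A *well* is a continuous function with a unique global minimizer $c\in(0,1)$, near which it equals its minimum plus $|x-c|^\alpha$.

LEMMA 4.1 *Fix a deterministic algorithm and numbers $\delta_n>0$. Suppose that, for every well and every $\rho>0$, there are arbitrarily large $n$ for which one of the intervals $c\pm(\delta,5\delta)$, with some $\delta\in[\delta_n,\rho]$, contains none of $x_0,\dots,x_n$. Then some Hölder continuous $f\in\mathcal F(\alpha,K_\alpha)$ has $\Delta_n\ge\delta_n^\alpha$ infinitely often.*

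Proof. Let $\psi(s)=|s-3|^\alpha-1$ on $[2,4]$, and extend it linearly to the values $\psi(1)=1$ and $\psi(5)=5^\alpha$. Start with $f_0(x)=|x-1/2|^\alpha$ and $d_{-1}=1/2$.

Given a well $f_i$ with minimizer $c_i$ and minimum $\mu_i$, choose a step $n_i$, later than those already chosen, and an interval $c_i\pm(d_i,5d_i)$ that is empty at that step. We require $d_i\ge\delta_{n_i}$, $d_i\le d_{i-1}/100$ and $d_i^\alpha\le d_{i-1}^\alpha/2$. Change $f_i$ on this interval by setting
$$f_{i+1}(c_i\pm d_is)=\mu_i+d_i^\alpha\psi(s),\qquad1\le s\le5.$$
This is again a well, and the intervals of change are nested. For $a=\min\{\alpha,1\}/2$, the $a$-Hölder norm of $f_{i+1}-f_i$ is $O(d_i^{\alpha-a})$. So the limit $f$ is Hölder continuous. Its minimizer is $x^*=\lim c_i$, with $|x^*-c_i|\le4d_i$ and $d_i^\alpha\le\mu_i-M\le2d_i^\alpha$.

If $|x-c_i|\le d_{i-1}$ and $|x-c_{i+1}|>d_i$, then $f(x)=f_{i+1}(x)$. At such points both $(f(x)-M)^{1/\alpha}$ and $|x-x^*|$ are comparable to $d_i+|x-c_i|$, with constants depending only on $\alpha$. Hence $f\in\mathcal F(\alpha,K_\alpha)$. The runs on $f$ and $f_i$ agree up to step $n_i$, so $\Delta_{n_i}\ge\mu_i-M\ge\delta_{n_i}^\alpha$. ■

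Proof of Theorem 4.1. One of the $n+2$ disjoint intervals $c+(\rho5^{-q},\rho5^{1-q})$, $0\le q\le n+1$, is empty at step $n$. So Lemma 4.1 applies with $\delta_n=6^{-n}$. For a countable family, assign infinitely many stages of the construction to each algorithm. ■

Proof of Theorem 4.2. Put $\ell(t)=\log(1/t)$. In a convex model $\gamma$ is concave, nondecreasing and at most 1, so
$$D\le V\le\Sigma\le2\gamma(h/2).$$

The trial points are dense. To see this, let $d=\min\{t,h-t\}$. Then $\sigma^2\le2\gamma(d)$ and $e\ge\epsilon-\gamma(d)\max|f|$. The distance from a new trial point to the earlier ones tends to zero, so its value of $z$ tends to infinity. At the midpoint of any cell, $e$ is bounded and $\sigma^2\ge V/2$. Hence the maximal length of a cell tends to zero.

*Part (a).* Let $f$ be a well with minimizer $c$. In short cells $e>0$, so the algorithm maximizes the *score* $\epsilon^2/z^2$. Let $S(h,t)$ be the score obtained when $y_L,y_R,M_n$ are all replaced by $M$, and put $Z(h)=S(h,h/2)$. If the three values are at most $M+\eta$ for a small $\eta$, the true score is $S(h,t)(1+O(\eta/\epsilon))$, with an absolute constant.

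By (2.2) and (2.3), $S$ is a smooth function of $(\Sigma,V)$, with value zero and gradient $(1,-1/2)$ at the origin, minus $(1+o(1))D^2/(2V)$. Concavity gives $\gamma(h')-\gamma(h)\le2(\gamma(h'/2)-\gamma(h/2))$ for $h\le h'$. For small $h\le h'$ we therefore have $Z(h)\le2\gamma(h)$ and
$$S(h,t)\le Z(h)-\tfrac12\big(2\gamma(h/2)-\Sigma\big)-D^2/(4V),\tag{4.1}$$
$$Z(h')-Z(h)\ge\tfrac12\big(\gamma(h'/2)-\gamma(h/2)\big).\tag{4.2}$$

When the central cell is divided, compare the chosen point with the midpoint. Then (4.1) gives $2\gamma(h/2)-\Sigma=O(h^\alpha V)$ and $D=O(h^{\alpha/2}V)$. So each of the two new lengths $h^-$ satisfies
$$\gamma(h^-)\ge(\Sigma-D)/2\ge\gamma(h/2)\big(1-O(h^{\alpha/2})\big).\tag{4.3}$$

We now use the continuity of the paths. Sudakov's inequality, applied to a grid with step $t$, shows that $\gamma(t)\ell(t)$ is bounded. Thus $\gamma(t)^2\ell(t)\to0$, and there are arbitrarily small $\tau$ at which this function attains its minimum over $[\tau,1/2]$. For such $\tau$,
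$$\frac{\gamma(s)}{\gamma(\tau)}\ge\sqrt{\frac{\ell(\tau)}{\ell(s)}}\ge1+\frac1{4\ell(s)},\qquad2\tau\le s\le\frac12.\tag{4.4}$$
Concavity gives $\gamma(\tau)-\gamma(\tau/2)\ge(\gamma(2\tau)-\gamma(\tau))/2$. Together with (4.4), this yields
$$\gamma(s)/\gamma(\tau/2)\ge1+1/(16\ell(s)),\qquad\tau\le s\le1/2.\tag{4.5}$$

Consider the first central cell of length $h\le2\tau$. Its parent has length $2s>2\tau$, and $s\to0$ as $\tau\to0$. By (4.3) and (4.5), $h>\tau/2$ for small $\tau$. Let $n$ be the step at which this cell is divided. Its score is at most $(1+O(\tau^\alpha))Z(2\tau)$.

Define $\rho$ by $\rho^\alpha=c_1\epsilon/\ell(\tau)$. Suppose that at step $n$ a cell of length $h'\ge4\tau$ meets $[c-\rho,c+\rho]$. By density, $h'$ is small. By (4.2) and (4.4), the score at its midpoint is at least
$$\Big(1-O\big((\rho+h')^\alpha/\epsilon\big)\Big)\Big(1+\frac1{32\ell(h'/2)}\Big)Z(2\tau).$$
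Here $h'^\alpha\ell(h'/2)\to0$ and $\ell(h'/2)\le\ell(\tau)$. If $c_1=c_1(\alpha)$ is small, this exceeds the score of the chosen cell, a contradiction.

So $[c-\rho,c+\rho]$ is covered by cells shorter than $4\tau$, and $n\ge\rho/(2\tau)$. For small $\tau$ this implies $\ell(\tau)\le2\log n$, and
$$h\ge\frac\rho{4n}\ge\frac1{4n}\Big(\frac{c_1\epsilon}{2\log n}\Big)^{1/\alpha}.$$
The central cell contains one of the intervals $c\pm(h/10,h/2)$. Lemma 4.1 now proves (a).

*Part (b).* The function $\ell(t)^{-2}$ is concave on $(0,1/30]$. Continue it along its tangent until it reaches 1, and by the constant 1 afterwards. The resulting $r$ is continuous, convex on $[0,\infty)$ and tends to zero. By Pólya's criterion it is a correlation function, and the process has continuous paths by Section 2.

Let $f$ have Hölder exponent $a$. In a short cell, $e=(\epsilon+\bar y-M_n)-\theta\bar y+O(h^a)$. The argument for (4.1) applies with $\epsilon+\bar y-M_n$ and $\bar y$ in place of $\epsilon$ and $M$. It gives $2\gamma(h/2)-\Sigma=O(h^aV)$ at the best point of the cell. Outside the middle third, this difference is at least
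$$2\gamma(h/2)-\gamma(h/3)-\gamma(2h/3)\sim2\log(9/8)\,V/\ell(h).$$
So the best point lies in the middle third. There $\sigma^2=\frac32\ell(h)^{-2}(1+O(1/\ell(h)))$, and for every $x$ in the cell
$$\sqrt{3/2}\;z/\epsilon=\ell(h)\big(1+(f(x)-M_n)/\epsilon\big)+O(1).$$

Let $h_n$ be the length of the central cell at step $n$. For the cell divided at that step, the last expression is at most $\ell(h_n)+O(1)$. Taking $x$ to be an endpoint gives $\ell(h)\le\ell(h_n)+O(1)$. Since $M_n-M=O(h_n^\alpha)$, it follows that
$$\ell(h)\big(1+(f(x)-M)/\epsilon\big)\le\ell(h_n)+O(1).\tag{4.6}$$

For large $n$, every cell comes from a late division and has at least a third of its parent's length. Also $h_n$ is nonincreasing. So (4.6) holds for all cells present at step $n$. The number of cells is the integral of the reciprocal cell length, and $f(x)-M\ge\lambda'|x-x^*|^\alpha$ on $[0,1]$ for some $\lambda'>0$. Hence, with positive constants independent of $n$,
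$$n\le\frac C{h_n}\int_0^1\exp\big(-c\,\ell(h_n)|x-x^*|^\alpha\big)\,dx\le\frac{C'}{h_n\ell(h_n)^{1/\alpha}}.$$
Thus $\ell(h_n)\ge\log n-O(1)$, and $\Delta_n=O(h_n^\alpha)=O(n^{-\alpha}/\log n)$. ■

## 5. Conclusions

A fixed threshold does not confine the P-algorithm to the order $n^{-\alpha}$. Convex models can improve this order by exactly one logarithm on Hölder continuous functions with a minimum of power type. General stationary Gaussian models with continuous paths can attain every subexponential rate, given a suitable initial grid and a bound on the asymmetry of the minimum.

The fast model postpones global exploration for very long periods and is not intended for practical use. Our results do not decide whether some continuous stationary Gaussian model gives an exactly exponential rate, or whether the initial grid can always be omitted.

## References

BARTLETT, P., GABILLON, V. and VALKO, M. (2019) A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *Proceedings of Machine Learning Research*, **98**, 184–206.

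CALVIN, J. (2011) An adaptive univariate global optimization algorithm and its convergence rate under the Wiener measure. *Informatica*, **22**, 4, 471–488.

CALVIN, J., CHEN, Y. and ŽILINSKAS, A. (2012) An adaptive univariate global optimization algorithm and its convergence rate for twice continuously differentiable functions. *Journal of Optimization Theory and Applications*, **155**, 628–636.

CALVIN, J. and ŽILINSKAS, A. (1999) On convergence of the P-algorithm for one-dimensional global optimization of smooth functions. *Journal of Optimization Theory and Applications*, **102**, 3, 479–495.

CALVIN, J. and ŽILINSKAS, A. (2000a) On the choice of statistical model for one-dimensional P-algorithms. *Control and Cybernetics*, **29**, 2.

CALVIN, J. and ŽILINSKAS, A. (2000b) One-dimensional P-algorithm with convergence rate $O(n^{-3+\delta})$ for smooth functions. *Journal of Optimization Theory and Applications*, **106**, 297–307.

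KUSHNER, H. (1964) A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *Journal of Basic Engineering*, **86**, 97–106.

LEDOUX, M. and TALAGRAND, M. (1991) *Probability in Banach Spaces.* Springer.

TÖRN, A. and ŽILINSKAS, A. (1989) *Global Optimization.* Springer.

YAROTSKY, D. (2013) Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, **56**, 1773–1790.

ŽILINSKAS, A. (1981) Two algorithms for one-dimensional multimodal minimization. *Mathematische Operationsforschung und Statistik, ser. Optimization*, **12**, 53–63.

ZYGMUND, A. (1959) *Trigonometric Series.* Cambridge University Press.
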